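# The Scaling Exponent of Outlier Detection Solving Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solving set is a subset of a data set that certifies its top distance-based outliers and then serves as a model for predicting new ones. The growth of its size with the number $N$ of objects has so far been studied by experiment. Here the growth exponent is determined exactly, for Gaussian data of dimension $d=\Theta(\log N)$ and for data with $d\gg\log N$ independent, identically distributed attributes. For Gaussian data with $k$ neighbors and $\log N\ll d\ll k^2\log N$, the minimum solving set has $N^{2-\sqrt3+o(1)}\approx N^{0.268}$ objects. This is polynomially fewer than in dimension $2\ln N$, so adding dimensions can make the data easier to compress. The exponent of the SolvingSet algorithm is also determined: it is about $0.906$ on the same data. Finally, an algorithm is given that attains the optimal exponent. On Gaussian data of any dimension $d\gg\log N$, it finds the exact top outliers with $N^{1+o(1)}$ distance computations.

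**Index Terms**—Distance-based outliers, solving set, high-dimensional data, average-case analysis.

## 1 Introduction

Distance-based outlier detection ranks the objects of a data set $D$ by their *weight*, the sum of the distances to their $k$ nearest neighbors, and reports the $n$ heaviest. Angiulli, Basta and Pizzuti [1] observed that the answer can be certified by the distances between $D$ and a subset $S$, which they called a *solving set*. The same subset can then replace $D$ when new objects are classified.

The value of this idea depends on the exponent $\log|S|/\log N$, where $N=|D|$. This exponent appears in the running time stated in [1], where experiments show it to be smaller than one. We ask what its value is, for the best solving set and for the one that the algorithm of [1] finds.

Distances concentrate in high dimension, so one might expect the exponent to increase with the dimension $d$. It does not always do so. For standard Gaussian data and $k=\lceil\ln N\rceil$, the exponent of the minimum solving set is about $0.57$ at $d=2\ln N$. It falls to $2-\sqrt3\approx0.27$ at $d=\ln^2N$, and it equals $1$ at $d=\ln^3N$.

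The reason is that in high dimension a few *central* objects are close enough to almost every object to certify that it is an inlier. The algorithm of [1] selects only objects that might still be outliers, so it discards the central ones almost at once.

Our results are the following:

- the exponent of the minimum solving set, robust or not, is obtained in closed form for $d\gg\log N$ independent attributes and a large family of distances (Theorem 5.4);
- the exponent is obtained for Gaussian data of logarithmic dimension (Theorem 5.5);
- in the first of these settings, the exponent of the SolvingSet algorithm is determined, and it is suboptimal whenever the optimal exponent is below one (Theorem 6.2);
- in the same setting, an algorithm is given that attains the optimal exponent and detects the top outliers polynomially faster than the randomized nested loop (Proposition 6.3 and Theorem 6.4). For the Euclidean distance it computes $N^{1+o(1)}$ distances whenever the attributes have kurtosis at least $7/3$.

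Section 2 reviews earlier work and Section 3 states the problem. Section 4 develops the probabilistic tools. Minimum solving sets are treated in Section 5 and algorithms in Section 6. Section 7 gives numerical values and discusses the scope of the results.

## 2 Related Work

Distance-based outliers are due to Knorr and Ng [2]. Ramaswamy et al. [3] introduced the top-$n$ formulation, and the weight used here comes from [4]. In [1] it is proved that finding a minimum solving set is NP-hard. Later work, such as [5], parallelized the SolvingSet algorithm. We know of no earlier determination of the size of solving sets on random data.

Bay and Schwabacher [6] proposed a nested loop with random order and pruning. They observed nearly linear scaling and supported it with a simplified average-case argument. We show that on high-dimensional Gaussian data its exponent is at least $3-\sqrt3$. Bhaduri et al. [7] accelerate this loop by sorting the data by distance to a reference point. Our algorithm also sorts, but it starts every search from the same central objects. Amagata et al. [8] use a precomputed proximity graph. Sugiyama and Borgwardt [9] use a small random sample, which changes the score being computed.

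The concentration of distances was studied by Beyer et al. [10]. Radovanović et al. [11] showed that objects near the mean become *hubs*, that is, near neighbors of many others. Angiulli [12] expressed limiting neighbor distributions in terms of the norm of an object and the kurtosis of the attributes. The special role of central objects is taken from these works. Limit laws for the largest interpoint distance are given in [13], [14]. Our problem differs in that it optimizes over all subsets of the sample and involves an adaptive algorithm.

Three ideas in the proofs are borrowed. The splitting of a distance in Section 3 is Hoeffding's decomposition. Lemma 4.2 is a product-space counterpart of an estimate for spherical caps that Liu et al. [15] proved by transporting measure. The proof of Lemma 6.1(c) adapts the method of Kleitman and Winston [16].

## 3 Problem Formulation

For $S\subseteq D$ with $|S|\ge k$, the *weight* $w_k(p,S)$ is the sum of the $k$ smallest distances from $p$ to members of $S$. As in [1], if $p\in S$ then one of these is the zero distance from $p$ to itself. Let $lb(S)$ be the $n$-th greatest value of $w_k(p,D)$ over $p\in S$, or $0$ if $|S|<n$. Put $w^*=lb(D)$.

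**Definition 3.1** ([1]): A set $S\subseteq D$ is a *solving set* if $|S|\ge\max\{n,k\}$ and $w_k(q,S)<lb(S)$ for all $q\in D-S$. It is *robust* if, for all $p\in D$, the conditions $w_k(p,S)<lb(S)$ and $w_k(p,D)<lb(S)$ are equivalent.

The following facts are essentially contained in [1].

**Proposition 3.2:** A set $S$ with $|S|\ge k$ is a solving set iff $w_k(q,S)<w^*$ for all $q\in D-S$. Every solving set $S$ is contained in a robust one of size at most $k|S|$.

*Proof:* The condition is necessary because $lb(S)\le w^*$. If it holds, then $S$ contains every object of weight at least $w^*$, so $|S|\ge n$ and $lb(S)=w^*$. Adding the $k-1$ nearest other objects of each member makes $S$ robust. □

From now on, $D$ consists of $N$ independent draws from a distribution $\mu$ on $\mathbb R^d$. We let $N\to\infty$, write $\ell=\ln N$ and $x_+=\max\{x,0\}$, and assume
$$k\ge2,\qquad n,k\le N^{o(1)}.$$
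"Whp" means with probability tending to one. A whp statement containing $o(1)$ holds whp for every fixed error $\varepsilon>0$. We consider two models.

**Definition 3.3** (*product model*): The attributes are independent copies of a fixed random variable $X$, and $d/\ell\to\infty$. The distance is
$$\mathrm{dist}(p,q)=\Big(\sum_{i=1}^d h(p_i,q_i)\Big)^{1/\nu},$$
where $\nu>0$ and $h\ge0$ is a fixed symmetric Borel function with $h(x,x)=0$. With $Y$ an independent copy of $X$, we assume $\mathbb E e^{\theta h(X,Y)}<\infty$ for some $\theta>0$. Put
$$h_0=\mathbb E h(X,Y),\quad h_1(x)=\mathbb E h(x,Y)-h_0,\quad h_2(x,y)=h_0+h_1(x)+h_1(y)-h(x,y).$$
We assume that $v_1=\operatorname{Var}h_1(X)$ and $v_2=\operatorname{Var}h_2(X,Y)$ are positive, and that the limit
$$\lambda=\lim\frac{\nu h_0}{k}\sqrt{\frac{d}{2v_2\ell}}\in[0,\infty]$$
exists. Finally, we set
$$\sigma=\sqrt{v_1/v_2},\qquad s=\sqrt{1+\sigma^2},\qquad t_0=s-\sigma,\qquad t=t_0+\lambda .$$

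The model includes the Euclidean, Manhattan and Hamming distances. For the Euclidean distance and sub-Gaussian attributes of kurtosis $\kappa>1$, we have $\sigma^2=(\kappa-1)/4$ and $\lambda=\lim\sqrt{2d/\ell}\,/k$. Gaussian attributes give $\sigma^2=1/2$.

**Definition 3.4** (*logarithmic model*): The distribution $\mu$ is standard Gaussian, the distance is Euclidean, and $2\ell/d\to\eta\in(0,\infty)$. Either $k$ is fixed or $k\to\infty$.

The problem is to find the number $\beta$ such that whp a minimum solving set has $N^{\beta+o(1)}$ objects. By Proposition 3.2, requiring robustness does not change $\beta$.

## 4 Levels and Affinities

We describe a distance by three numbers. Two of them tell how peripheral the endpoints are, and the third tells how well the endpoints are aligned.

**Definition 4.1:** In the product model, the *level* of $p$ and the *affinity* of $p$ and $q$ are
$$a(p)=\frac{\sum_i h_1(p_i)}{\sqrt{2v_1d\ell}},\qquad c(p,q)=\frac{\sum_i h_2(p_i,q_i)}{\sqrt{2v_2d\ell}} .$$
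We put $A=(dh_0)^{1/\nu}$, $B=A\sqrt{2v_2\ell/d}\,/(\nu h_0)$ and
$$f(a,b,c)=\sigma(a+b)-c .$$

In the logarithmic model, let $\psi(v)=v-1-\ln v$. Let $\rho:\mathbb R\to(0,\infty)$ be the increasing bijection with $\psi(\rho(a)^2)=\eta a^2$, and let $\Gamma(c)=\operatorname{sgn}(c)\sqrt{1-e^{-\eta c^2}}$. Level and affinity are defined by $\rho(a(p))=\|p\|/\sqrt d$ and $\Gamma(c(p,q))=\cos\angle(p,q)$. We put $A=0$, $B=\sqrt d$ and
$$f(a,b,c)=\sqrt{\rho(a)^2+\rho(b)^2-2\rho(a)\rho(b)\Gamma(c)} .$$

In both models the *normalized distance* $z(p,q)=(\mathrm{dist}(p,q)-A)/B$ satisfies
$$z(p,q)=f\big(a(p),a(q),c(p,q)\big)+o(1),\tag{1}$$
uniformly while the three arguments stay bounded. In the logarithmic model this is the law of cosines. In the product model it follows from $\mathrm{dist}=A(1+\nu Bf/A)^{1/\nu}$ and $B/A\to0$.

The letters $I,J$ denote fixed intervals with nonempty interior, possibly unbounded, and $[I]=\inf_{x\in I}x^2$. For independent $p,q\sim\mu$,
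$$\Pr[a(p)\in I]=N^{-[I]+o(1)},\qquad \Pr[c(p,q)\in J]=N^{-[J]+o(1)}.\tag{2}$$
In the logarithmic model this follows by Laplace's method. Indeed, $\|p\|^2/d$ and the cosine have densities proportional to $v^{d/2-1}e^{-dv/2}$ and $(1-x^2)^{(d-3)/2}$.

In the product model, (2) is the moderate deviation principle [17, Theorem 3.7.1]. It states that if the $W_i$ are i.i.d. and centered, with variance $v>0$ and $\mathbb Ee^{\theta|W_1|}<\infty$ for some $\theta>0$, and if $1\ll\ell\ll d$, then $\sum_{i\le d}W_i/\sqrt{2vd\ell}$ lies in $I$ with probability $e^{-([I]+o(1))\ell}$.

We need to know that the law of the affinity survives conditioning on arbitrary sets of polynomially small measure. For an open set $V\subseteq\mathbb R^d$, let $V^j$ be the set of points that differ from some point of $V$ in at most $j$ attributes. We use two known facts.

- Every product measure satisfies $\mu(V)(1-\mu(V^j))\le e^{-j^2/d}$. This is the bounded differences inequality [18], applied to the Hamming distance from $V$.
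- Suppose that a probability measure $\mu'$ satisfies $\mu'(V)\le\mu(V^j)+\delta$ for every open $V$. Then there is a coupling of $p\sim\mu$ and $p'\sim\mu'$ in which, with probability at least $1-\delta$, they differ in at most $j$ attributes. This is Strassen's theorem [19, Theorem 11], applied to a closed relation.

**Lemma 4.2:** In the product model, fix $J$ and $M>0$. Uniformly over Borel sets $E,E'$ of measure at least $N^{-M}$,
$$\Pr[c(p,q)\in J\mid p\in E,\ q\in E']=N^{-[J]+o(1)}.$$

*Proof:* Fix a small $\varepsilon>0$. Put $L=[J]+1$ and $j=\lceil\sqrt{(2L+M)d\ell}\,\rceil=o(d)$. Let $\mu_E$ be $\mu$ conditioned on $E$.

If $\mu_E(V)>N^{-L}$, then $\mu(V)>N^{-L-M}$, and hence $\mu(V^j)\ge1-N^{-L}$. Thus $\mu_E(V)\le\mu(V^j)+N^{-L}$ for every open $V$. We can therefore couple $p\sim\mu$ with $p'\sim\mu_E$ so that they differ in more than $j$ attributes with probability at most $N^{-L}$. Independently, couple $q\sim\mu$ with $q'\sim\mu_{E'}$ in the same way.

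Define $\tilde h_2$ from $\min\{h,K\}$ as $h_2$ was defined from $h$. It is bounded, and $\mathbb E\tilde h_2(x,Y)=0$ for every $x$. Put $\tilde c(p,q)=\sum_i\tilde h_2(p_i,q_i)/\sqrt{2v_2d\ell}$.

The difference $h_2-\tilde h_2$ is centered, has an exponential moment, and has variance at most $\mathbb E(h-K)_+^2$. By the moderate deviation principle, for a large constant $K$ we have $|c-\tilde c|>\varepsilon$ at $(p,q)$ with probability at most $N^{-L-2M}$. At $(p',q')$ the probability is then at most $N^{-L}$.

Now fix $x,x'$ differing in at most $j$ attributes, and let $y\sim\mu$. Then $\tilde c(x,y)-\tilde c(x',y)$ is a sum of at most $j$ independent centered terms, each of size $O(1/\sqrt{d\ell})$. By Hoeffding's inequality, its absolute value exceeds $\varepsilon$ with probability $\exp(-\Omega(d\ell/j))\le N^{-L-M}$. For $y\sim\mu_E$ the probability is at most $N^{-L}$. Apply this with $(x,x',y)=(p,p',q)$ and with $(x,x',y)=(q,q',p')$.

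Altogether, $|c(p,q)-c(p',q')|\le4\varepsilon$ except with probability $O(N^{-L})$. The lemma follows by applying (2) to $J$ shrunk and enlarged by $4\varepsilon$, and letting $\varepsilon\to0$. □

**Corollary 4.3:** In the product model, fix $J$, $M$ and $\varepsilon>0$. Call $p$ *exceptional* for $E$ if $\Pr_q[c(p,q)\in J\mid q\in E]$ is not between $N^{-[J]-\varepsilon}$ and $N^{-[J]+\varepsilon}$. For large $N$ and every $E$ with $\mu(E)\ge N^{-M}$, the exceptional points have measure less than $2N^{-M}$.

*Proof:* Otherwise the points where the probability is too large, or those where it is too small, would form a set that contradicts Lemma 4.2. □

In the logarithmic model the same conclusion holds for $E=\{q:a(q)\in I\}$, because the angle is independent of the pair $(p,\|q\|)$.

For $0<x\le1$, let $D^x_I$ consist of the objects with level in $I$ among the first $\lceil N^x\rceil$ draws. Write $D_I=D_I^1$. Call $p\in D$ *$\varepsilon$-ordinary* if $a(q)^2+c(p,q)^2\le1+\varepsilon$ for every other $q\in D$.

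**Lemma 4.4:** In both models, for fixed $I,J,x$ and $\varepsilon>0$, the following hold whp.

(a) All levels have absolute value at most $1+o(1)$. All affinities of distinct objects lie in $[-2,2]$.

(b) $|D^x_I|\le N^{(x-[I])_++o(1)}$, with equality if $[I]<x$.

(c) For every $p\in D$, the number of other objects $q\in D^x_I$ with $c(p,q)\in J$ is at most $N^{(x-[I]-[J])_++o(1)}$, with equality if $[I]+[J]<x$.

(d) At most $N^{1-[I]-\varepsilon/3}$ objects of $D_I$ fail to be $\varepsilon$-ordinary.

*Proof:* Parts (a) and (b) follow from (2), by the union bound and the Chernoff bound respectively.

For (c), apply Corollary 4.3 with $E=\{a\in I\}$ and $M=[I]+2$. Whp no object of $D$ is exceptional. Given a non-exceptional $p$, the count is binomial with mean $N^{x-[I]-[J]+o(1)}$. The Chernoff bound then allows a union bound over $p$.

For (d), cover $\{(b,c):b^2+c^2>1+\varepsilon\}$ by finitely many boxes $I'\times J'$ with $[I']+[J']\ge1+\varepsilon/2$. Whp no object is exceptional for any box. A given non-exceptional object fails with probability at most $N^{-\varepsilon/2+o(1)}$, and Markov's inequality completes the proof. □

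By part (a), whp (1) applies to all pairs of distinct objects of $D$.

## 5 On the Size of a Minimum Solving Set

Lemma 4.4 suggests that an object has partners of level $b$ and affinity $c$ when $b^2+c^2<1$, and that about $N^{c^2}$ objects of level $b$ are needed to give every object such a partner. Accordingly, for $0\le u\le1$ we define
$$g(a,u)=\min\{f(a,b,c):\ b^2+c^2\le1,\ c^2\le u\},$$
$$F(u)=\max_{a^2\le1-u}g(a,u),\qquad T=\max_{a^2\le1}g(a,1).$$

**Lemma 5.1:** Fix $u\in(0,1]$ and $\varepsilon>0$. Whp there is a set $H\subseteq D$ of at most $N^{u+o(1)}$ objects such that every $p\in D$ has $k$ other objects $q\in H$ with $z(p,q)\le g(a(p),u)+\varepsilon$.

*Proof:* Cover the region $\{b^2+c^2\le1,\ c^2\le u\}$ by finitely many small open squares $I\times J$ that meet it. Each square meets the interior of the region, so $[I]+[J]<1$ and $[J]<u$. For each square, put $D_I^x$ in $H$, where $x=\min\{1,u+[I]\}$. Lemma 4.4(b) bounds the size of $H$.

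Since $[I]+[J]<x$, Lemma 4.4(c) gives every $p$ more than $k$ partners in each square. Take the square containing a minimizer for $g(a(p),u)$, and use (1) and the uniform continuity of $f$ on bounded sets. □

**Lemma 5.2:** Whp $w^*/(k-1)=A+B(T+o(1))$.

*Proof:* The weight of an object in $D$ is the sum of its $k-1$ smallest distances to other objects. The upper bound therefore follows from Lemma 5.1 with $u=1$ and Lemma 4.4(a).

For the lower bound, choose $a\in(-1,1)$ with $g(a,1)>T-\varepsilon$. Let $I$ be a short interval around $a$, and let $\varepsilon'$ be small. Every $\varepsilon'$-ordinary object of $D_I$ is at normalized distance at least $T-2\varepsilon$ from all other objects. By Lemma 4.4(b) and (d), there are more than $n$ such objects. □

An object outside a solving set cannot count itself, so it needs $k$ members at mean distance below $w^*/k$. By Lemma 5.2, $(w^*/k-A)/B$ converges in probability to
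$$z^*=\begin{cases}T-\lambda&\text{in the product model,}\\ \lim\,(1-1/k)\,T&\text{in the logarithmic model.}\end{cases}$$

**Theorem 5.3:** Suppose that $F$ is strictly decreasing. Let $\beta=\inf\{u:F(u)<z^*\}$, with $\beta=1$ if there is no such $u$. Whp a minimum solving set has $N^{\beta+o(1)}$ objects.

*Proof:* If $z^*=-\infty$, then whp $D$ is the only solving set, since all normalized distances between distinct objects are bounded. Assume that $z^*$ is finite.

(Upper bound) Let $\beta<u<1$, so that $F(u)<z^*$. Take $H$ from Lemma 5.1 with $\varepsilon<z^*-F(u)$, and add the $N^{u+o(1)}$ objects with $a(p)^2>1-u$. Every remaining object has $k$ members within normalized distance $F(u)+\varepsilon$. By Proposition 3.2 this is a solving set.

(Lower bound) Let $0<u<\beta$. Strict monotonicity gives $F(u)>z^*$, so $g(a,u)>z^*$ for some $a$ with $a^2\le1-u$. By compactness there is $\varepsilon>0$ such that
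$$f(a',b,c)>z^*+\varepsilon\quad\text{whenever}\quad|a'-a|\le\varepsilon,\quad b^2+c^2\le1+\varepsilon,\quad c^2\le u .$$
Put $I=[a-\varepsilon,a+\varepsilon]$. Then $[I]\le1-u$, and $|D_I|\ge N^{u-o(1)}$.

Let $S$ be any solving set. Each $p\in D_I-S$ has some $q\in S$ with $z(p,q)\le z^*+o(1)$. If $p$ is $\varepsilon$-ordinary, this forces $c(p,q)^2>u$. By Lemma 4.4(c), each $q$ has such an affinity with at most $|D_I|N^{-u+o(1)}$ objects of $D_I$. Using Lemma 4.4(d), we obtain
$$(1-o(1))|D_I|\le|S|\big(1+|D_I|N^{-u+o(1)}\big).$$
Hence $|S|\ge N^{u-o(1)}$. The events used do not depend on $S$, so the bound holds for all solving sets at once. □

**Theorem 5.4:** In the product model, whp a minimum solving set has $N^{\beta+o(1)}$ objects, where
$$\beta=\begin{cases}t^2&\text{if }t\le1/s,\\ 1-(1-\lambda/\sigma)^2&\text{if }t\ge1/s\text{ and }\lambda\le\sigma,\\ 1&\text{if }\lambda\ge\sigma .\end{cases}$$
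In particular, $\beta=(\sqrt{1+\sigma^2}-\sigma)^2$ when $\lambda=0$.

*Proof:* On the unit disk, $c-\sigma b$ is largest at $(b,c)=(-\sigma,1)/s$. Therefore $g(a,u)=\sigma a-\pi(u)$, where
$$\pi(u)=\begin{cases}\sqrt u+\sigma\sqrt{1-u}&\text{if }u\le1/s^2,\\ s&\text{if }u\ge1/s^2 .\end{cases}\tag{3}$$
Thus $T=-t_0$ and $z^*=-t$. Moreover, $F(u)=-\sqrt u$ for $u\le1/s^2$, and $F(u)=\sigma\sqrt{1-u}-s$ otherwise. This function is continuous and strictly decreasing, with $F(1)=-s$. Solving $F(\beta)=-t$ gives the formula. Finally, $t_0=1/(s+\sigma)<1/s$. □

For the Euclidean distance and $\lambda=0$, the exponent depends only on the kurtosis:
$$\beta=\tfrac14\big(\sqrt{\kappa+3}-\sqrt{\kappa-1}\big)^2 .$$
Gaussian attributes give $\beta=2-\sqrt3$. For them, $\beta<1$ holds exactly when $\lim d/(k^2\ln N)<1/4$.

**Theorem 5.5:** In the logarithmic model, $F(u)=g(\sqrt{1-u},u)$ is strictly decreasing, so Theorem 5.3 applies. We have
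$$T^2=(1-\theta)^2\rho(1)^2+1-\theta,$$
where $\theta\in(0,1)$ is the unique solution of $\theta^2\rho(1)^2+\psi(1-\theta)=\eta$. Put $Z=(z^*)^2$ and $v=1+\eta+\ln Z$. If $v>\max\{1,Z\}$ and $\psi(v-Z)\le\psi(v)$, then
$$\beta=\frac1\eta\ln\frac vZ .$$

*Proof:* The value $f(a,b,c)$ is the distance in the plane from $(\rho(a),0)$ to
$$(x,y)=\rho(b)\big(\Gamma(c),\sqrt{1-\Gamma(c)^2}\big).$$

Let $a'<a$ with $a'^2\le1-u$. We claim that $g(a',u)<g(a,u)$. Let $(b,c)$ attain $g(a,u)$. If $\rho(a')\ge\rho(b)\Gamma(c)$, then $f(a',b,c)<f(a,b,c)$. Otherwise $\rho(a')<\rho(b)$. The pair $(a',c)$ is feasible, and
$$f(a',a',c)^2=2\rho(a')^2(1-\Gamma(c))<2\rho(a)\rho(b)(1-\Gamma(c))\le f(a,b,c)^2 .$$
This proves the claim and the formula for $F$. For $u<u'$ it also gives $F(u')\le g(\sqrt{1-u'},u)<F(u)$.

Next, $\eta(b^2+c^2)=x^2+\psi(y^2)$. Hence $g(a,1)$ is the distance from $(\rho(a),0)$ to the set
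$$C=\{(x,y):y>0,\ x^2+\psi(y^2)\le\eta\}.$$
This set is convex and symmetric in $x$. The distance from $(\rho,0)$ to $C$ is therefore convex and even in $\rho$, and so $T=g(1,1)$. At the boundary point $(\theta\rho(1),\sqrt{1-\theta})$, the outer normal $(x,\,y-1/y)$ points toward $(\rho(1),0)$. This point is thus the nearest one, which gives $T$.

Finally, let $u=\ln(v/Z)/\eta$. Then $\psi(v)=\eta(1-u)$, so $0<u<1$ and $v=\rho(\sqrt{1-u})^2$. Whenever $c^2\le u$,
$$f(\sqrt{1-u},b,c)^2\ge v(1-\Gamma(c)^2)\ge ve^{-\eta u}=Z .$$
Equality holds for $c=\sqrt u$ and $\rho(b)^2=v-Z$. This pair is feasible because $\psi(v-Z)\le\psi(v)$. Hence $F(u)=z^*$. □

For example, let $d\sim2\ln N$ and $k\to\infty$. Then $\rho(1)^2\approx3.146$, $\theta\approx0.505$, $Z\approx1.266$ and $v\approx2.236$, so that $\beta\approx0.569$.

## 6 Algorithms for Computing Solving Sets and Outliers

Throughout this section we work in the product model. We need three more properties of the sample.

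**Lemma 6.1:** Fix $\varepsilon>0$ and $x\ge0$.

(a) There is $\delta>0$ such that whp every object of level at least $1-\delta$ has weight at least $w^*-\varepsilon kB$.

(b) Let $P$ be a uniformly random subset of $D$ of size $m$, where $m\to\infty$ and $m=N^{o(1)}$. Whp all levels in $P$ are $o(1)$, and for every $p\in D$ the mean of $z(p,q)$ over $q\in P-\{p\}$ is $\sigma a(p)+o(1)$.

(c) Whp every subset of $D$ with at least $N^{x^2+\varepsilon}$ objects contains a pair of affinity at least $x$.

*Proof:* (a) By Lemma 4.4(d) with $I=[1-\delta,\infty)$, every such object is $7\delta$-ordinary. Its normalized distance to any other object is then at least $\sigma(1-\delta)-s\sqrt{1+7\delta}-o(1)$. This tends to $T$ as $\delta\to0$, and Lemma 5.2 applies.

(b) We may take $P$ to be the first $m$ draws. Fix $\xi>0$ and put $L=\lceil3/\xi^2\rceil$. By (2), whp all levels in $P$ lie in $[-\xi,\xi]$. Apply Corollary 4.3 with $E=\mathbb R^d$ and $M=2$. For a non-exceptional $p$, the probability that $|c(p,q)|>\xi$ for at least $L$ other objects $q\in P$ is at most $m^LN^{-L\xi^2+o(1)}\le N^{-2}$. Thus whp the mean of $|c(p,q)|$ is at most $\xi+2L/(m-1)$ for every $p$. Now use (1).

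(c) Let $j_0=\lceil N^{x^2+\varepsilon}\rceil$ and draw $p_1,\dots,p_{j_0}$ independently. Put
$$E_j=\{y:c(p_i,y)<x\text{ for all }i\le j\},\qquad E_0=\mathbb R^d .$$
Call step $j$ *rare* in either of two cases:

- $\mu(E_{j-1})<N^{-3}$ and $p_j\in E_{j-1}$;
- $\mu(E_{j-1})\ge N^{-3}$ and $\mu(E_j)>(1-N^{-x^2-\varepsilon/2})\,\mu(E_{j-1})$.

By Corollary 4.3, each step is rare with probability at most $2N^{-3}$, whatever the earlier draws are.

Suppose that no pair has affinity at least $x$. Then $p_j\in E_{j-1}$ for all $j$. Every step that is not rare starts from measure at least $N^{-3}$ and shrinks it by the stated factor. There are at most $1+3\ell N^{x^2+\varepsilon/2}\le j_0/2$ such steps, so at least half of the steps are rare. This has probability at most $2^{j_0}(2N^{-3})^{j_0/2}$. A union bound over at most $N^{j_0}$ subsets completes the proof. □

**SolvingSet algorithm.** The algorithm of [1] has parameters $m\ge k$ and $r\in[0,1]$. It starts from a random set $S_1$ of $m$ objects. An object $p\notin S_i$ is *active* if $w_k(p,S_i)\ge lb(S_i)$.

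The set $S_{i+1}$ is obtained by adding at most $m$ active objects. A fraction $r$ of them are those with the greatest $w_k(\cdot,S_i)$, and the rest are drawn uniformly from the active objects outside the $m$ heaviest. The algorithm stops when no object is active. An object is compared with every selected object for as long as it is active, so an output $S$ costs at least $\binom{|S|}2$ distances.

**Theorem 6.2:** Let $m=N^{o(1)}$ and $rm\ge1$. Let $a^*$ be the least $a\in[0,1]$ with $2\sigma a+t\ge\sqrt{1-a^2}$, and put $\gamma=1-(a^*)^2$. Whp the output $S$ of SolvingSet has $N^{\gamma+o(1)}$ objects, and so does every solving set contained in $S$. Moreover, $\gamma>\beta$ whenever $\beta<1$.

*Proof:* If $t\ge1$, then $\gamma=1$. If $t<1$, then $\sqrt\gamma=2\sigma a^*+t>t$, while $\beta\le t^2$ because $F(u)\le-\sqrt u$. This proves the last claim.

If $\lambda=\infty$, the theorem follows from Theorem 5.4. So let $\lambda<\infty$, which implies $m\ge k\to\infty$. For $p\notin S_i$, let $\bar z_i(p)$ be the mean of the $k$ smallest normalized distances from $p$ to $S_i$. Lemma 6.1(b), applied to $S_1$, gives
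$$\bar z_i(p)\le\sigma a(p)+o(1)\qquad\text{for all }i\text{ and all }p\notin S_i.\tag{4}$$

*Step 1: the lower bound settles within $n$ iterations.* Fix a small $\xi>0$. Call an object *low* if its level is below $-\xi$. Whp $S_1$ has no low object. Suppose that $i\le n$ and that $S_i$ has none.

Call $p\notin S_i$ *neutral* if $|c(p,q)|\le\xi$ for all $q\in S_i$. A neutral object satisfies
$$\bar z_i(p)\ge\sigma(a(p)-\xi)-\xi-o(1).$$
Since $|S_i|=N^{o(1)}$, Lemma 4.4(b) and (c) show that almost all objects of $D_{[0,\infty)}$ are neutral, and so are almost all objects of $D_{[1-\xi,\infty)}$.

Take $(\sigma+1)\xi<t$. Since $lb(S_i)\le w^*$, the first group supplies $N^{1-o(1)}$ active objects. The second group has more than $m$ neutral members. Comparing their bound with (4) shows that the $m$ heaviest active objects have level at least $1-2\xi-\xi/\sigma-o(1)$.

A low object can therefore be selected only by a random draw. There are $N^{1-\xi^2+o(1)}$ low objects, so this happens in iteration $i$ with probability at most $N^{-\xi^2+o(1)}$. Whp it happens in none of the first $n$ iterations.

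Each of these iterations adds the heaviest active object. As $\xi$ is arbitrary, whp all levels in $S_{n+1}$ are at least $-o(1)$, and $n$ of them are at least $1-o(1)$. By Lemma 6.1(a), every object $p$ that is active with respect to $S_i$, for any $i>n$, satisfies
$$\bar z_i(p)\ge-t-o(1).\tag{5}$$
Together with (4), this gives
$$\sigma a(q)+t\ge-o(1)\qquad\text{for all }q\in S.\tag{6}$$

*Step 2: few objects of small level are selected.* Fix $b$ and $\varepsilon>0$, and put $x=(2\sigma b+t)_++\varepsilon$. Join two objects of $S-S_{n+1}$ of level at most $b$ if their affinity is at least $x$. Joined objects have normalized distance at most $-t-\varepsilon+o(1)$.

By (5), each object is joined to fewer than $k$ objects selected in earlier iterations. It is also joined to fewer than $m$ objects of its own iteration. The graph can thus be colored with $k+m$ colors, and Lemma 6.1(c) bounds each color class. It follows that
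$$|\{q\in S:a(q)\le b\}|\le N^{(2\sigma b+t)_+^2+o(1)}.\tag{7}$$
The whole data set has $N^{\gamma+o(1)}$ objects of level above $a^*$. If $a^*>0$, then (7) with $b=a^*$ gives $|S|\le N^{\gamma+o(1)}$. If $a^*=0$, this bound is trivial.

*Step 3: the lower bound.* Fix $a\in(a^*,1)$, and put $I=[a,\infty)$ and $\Delta=\sigma(a-a^*)$. Say that $q\in S$ *serves* another object $p\in D_I$ if $z(p,q)\le-t+\Delta/10$. This requires
$$c(p,q)\ge y(q)-\Delta/10-o(1),\qquad\text{where }y(q)=\sigma a+\sigma a(q)+t .$$
If $a(q)>a^*$, then $y(q)\ge\sqrt\gamma+\Delta$. If $a(q)\le a^*$, then $y(q)\ge2\sigma a(q)+t+\Delta$, and also $y(q)\ge\Delta-o(1)$ by (6).

Put the members of $S$ of level above $a^*$ in one class, and give it the number $x=\sqrt\gamma$. Classify the other members by cutting $[-2,a^*]$ into finitely many intervals of length at most $\Delta/(4\sigma)$. Give the class with right endpoint $b$ the number $x=(2\sigma b+t)_+$.

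By Step 2, each class has at most $N^{x^2+o(1)}$ members. By the bounds on $y(q)$, they serve only at affinity at least $x+\Delta/3$. By Lemma 4.4(c), each of them serves at most $N^{o(1)}(1+|D_I|N^{-(x+\Delta/3)^2})$ objects.

A solving set $S'\subseteq S$ must serve every object of $D_I-S'$. Summing over its members gives
$$|D_I|\le N^{o(1)}|S'|+|D_I|\,N^{-\Delta^2/9+o(1)} .$$
Hence $|S'|\ge N^{1-a^2-o(1)}$. Let $a$ decrease to $a^*$. □

The exponent $\gamma$ does not depend on $m$ or $r$. Indeed, after the first $n$ iterations the proof allows any rule for choosing among the active objects. For Gaussian attributes and $\lambda=0$,
$$a^*=\frac{\sqrt{1+\sqrt3}+1-\sqrt3}{3},\qquad\gamma\approx0.906 .$$

**Randomized nested loop.** The method of [6] compares each object with the others in a uniformly random order. It abandons the object once the neighbors seen so far show that its weight is below a cutoff. The cutoff never exceeds $w^*$.

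**Proposition 6.3:** Whp the randomized nested loop computes at least $N^{1+t_0^2-o(1)}$ distances, even if it is given $w^*$ in advance.

*Proof:* There are $N^{1-\sigma^2t_0^2+o(1)}$ objects $p$ of level at least $\sigma t_0$. By Lemma 5.2, such an object is abandoned only after it meets another object $q$ with $z(p,q)\le-t_0+o(1)$. This requires $c(p,q)-\sigma a(q)\ge s^2t_0-o(1)$. By the Cauchy–Schwarz inequality,
$$a(q)^2+c(p,q)^2\ge s^2t_0^2-o(1).$$
Note that $st_0<1$. Covering this region by boxes and applying Lemma 4.4(c) leaves at most $N^{1-s^2t_0^2+o(1)}$ choices of $q$. The probability that one of them occurs in the first $N^{s^2t_0^2-\varepsilon}$ positions is $o(1)$. By Markov's inequality, whp most of the objects $p$ need that many comparisons. The bound follows from $s^2-\sigma^2=1$. □

**CentralScan algorithm.** The proofs above suggest comparing every object with the most central objects first. These can be recognized from distances alone.

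1. Draw $\lceil\ln N\rceil+1$ random pivots. Sort $D$ as $p_1,\dots,p_N$ by increasing mean distance to the pivots, omitting the distance from a pivot to itself.
2. Compute the weights of the last $n$ objects. Let $w_0$ be the least of them.
3. Compare each $p\in D$ with $p_1,p_2,\dots$, skipping $p$. Discard $p$ as soon as some $k-1$ of these distances sum to less than $w_0$. Report the $n$ heaviest objects that are not discarded, and $w^*$.
4. If a solving set is wanted, compare $p_1,p_2,\dots$ in turn with all of $D$. Put $P_j=\{p_1,\dots,p_j\}$ and $U_j=\{p\notin P_j:w_k(p,P_j)\ge w^*\}$. Return $P_j\cup U_j$ for the first $j\ge k$ with $|U_j|\le j$.

To state its cost, let $\pi$ be as in (3) and define
$$u(a)=\min\{u\ge0:\pi(u)\ge t_0+\sigma a\},\qquad \zeta=\max_{0\le a\le1}\big(1-a^2+u(a)\big).$$

**Theorem 6.4:** On every input, CentralScan returns the exact top $n$ outliers and a solving set. In the product model the following hold whp.

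(a) The solving set has the optimal size $N^{\beta+o(1)}$, and step 4 computes $N^{1+\beta+o(1)}$ distances.

(b) For every $\lambda\in[0,\infty]$, steps 1–3 compute at most $N^{\zeta+o(1)}$ distances. We always have $\zeta<1+t_0^2$, and $\zeta=1$ if $\sigma^2\ge1/3$.

*Proof:* Since $w_0\le w^*$, no top outlier is discarded. Objects that are not discarded have their exact weight computed. Step 4 is correct by Proposition 3.2.

By Lemma 6.1(b), step 1 sorts the objects by level, up to an error $o(1)$. We claim that, for fixed $u\in(0,1]$ and $\varepsilon>0$, whp every $p$ has $k$ other objects $q$ among the first $N^{u+\varepsilon}$ with
$$z(p,q)\le\sigma a(p)-\pi(u)+\varepsilon .\tag{8}$$
It suffices to treat $u\le1/s^2$ and small $\varepsilon$. By Lemma 4.4(b), the objects of level at most $-\sqrt{1-u}$ lie in the first $N^{u+o(1)}$ positions. By Lemma 4.4(c), more than $k$ of them have affinity at least $\sqrt u-\varepsilon/2$ with $p$. This proves the claim.

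(a) Let $\beta<u<1$, let $\varepsilon$ be small, and put $j=\lceil N^{u+\varepsilon}\rceil$. Since $F(u)<-t$, (8) shows that $U_j$ contains only objects of level above $\sqrt{1-u}$. Hence $|U_j|\le N^{u+o(1)}\le j$. Step 4 therefore stops by index $j$, with at most $2j$ objects and after at most $Nj$ distances. These upper bounds are trivial if $\beta=1$, and Theorem 5.4 gives the matching lower bound.

(b) Steps 1 and 2 compute $N^{1+o(1)}$ distances. The last $n$ objects have level $1-o(1)$, so Lemma 6.1(a) gives $w_0/(k-1)\ge A+B(-t_0-o(1))$.

The function $\pi$ increases strictly and continuously from $\sigma$ to $s$ on $[0,1/s^2]$. Hence $u(a)$ is continuous. By (8), for $0\le a<1$, every object of level at most $a$ is discarded within $N^{u(a)+o(1)}$ comparisons.

Cut $[0,1-\delta]$ into short intervals. The objects with level in one such interval $[a,a']$ cost at most $N^{1-a^2+u(a')+o(1)}$ in total. Those of negative level cost at most $N^{1+u(0)+o(1)}$, and those of level above $1-\delta$ cost at most $N^{1+2\delta+o(1)}$. Since $\zeta\ge1+u(0)\ge1$, letting $\delta$ and the interval lengths tend to zero gives the bound $N^{\zeta+o(1)}$.

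For $u\le1/s^2$ we have $\sqrt{1-u}\ge\sigma\sqrt u$, and so $\pi(u)\ge s^2\sqrt u$. Thus $u(a)\le(t_0+\sigma a)^2/s^4$. Maximizing over $a$ gives
$$\zeta\le1+\frac{t_0^2}{s^4-\sigma^2}<1+t_0^2 .$$

Finally, let $\sigma^2\ge1/3$. On $[0,1/s]$ the function $\pi(a^2)-t_0-\sigma a$ is concave. Its values at the endpoints are $2\sigma-s\ge0$ and $\sigma(1-1/s)\ge0$. Hence $u(a)\le a^2$ on this interval. For $a\ge1/s$ we have $u(a)\le1/s^2\le a^2$ as well. Therefore $\zeta=1$. □

## 7 Numerical Values

### 7.1 Exponents

Table 1 evaluates the results for the product model with $\lambda=0$. Each entry is an exponent of $N$, rounded where necessary.

| | Gaussian, Euclidean | Uniform, Euclidean | Uniform, Manhattan |
|---|---|---|---|
| Size: minimum, and CentralScan | 0.268 | 0.420 | 1/2 |
| Size: SolvingSet | 0.906 | 0.891 | 8/9 |
| Detection cost: SolvingSet, at least | 1.81 | 1.78 | 16/9 |
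| Detection cost: nested loop, at least | 1.27 | 1.42 | 3/2 |
| Detection cost: CentralScan, at most | 1 | 1.06 | 1.18 |

TABLE 1. Exponents in the product model. The three columns have $\sigma^2=1/2$, $1/5$ and $1/8$.

Table 2 shows the effect of the dimension on Gaussian data. The first four columns use the closed form of Theorem 5.5, whose conditions hold in each case. The last two use Theorem 5.4.

| $d$ | $0.2\ln N$ | $0.5\ln N$ | $\ln N$ | $2\ln N$ | $\ln^2N$ | $\ln^3N$ |
|---|---|---|---|---|---|---|
| $k=10$ | 0.30 | 0.47 | 0.59 | 0.68 | 1 | 1 |
| $k=\lceil\ln N\rceil$ | 0.28 | 0.43 | 0.52 | 0.57 | 0.27 | 1 |

TABLE 2. Exponent of the minimum solving set for Gaussian data.

### 7.2 Discussion

The final rise of the exponent to one comes from a detail of Definition 3.1. The threshold $w^*$ is a sum of $k-1$ distances to other objects, whereas an object outside $S$ must use $k$. The parameter $\lambda$ compares this extra distance with the fluctuations of all distances. In the product model, polynomial compression therefore requires $k$ to be at least of order $\sqrt{d/\log N}$.

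A small solving set remains a good predictor. The rule of [1] flags a query $q$ when $w_k(q,S)\ge w^*$. This rule is determined by at most $|S|+k$ objects of $D$ and flags none of the others. The standard sample compression bound [20] then shows that whp it flags a fresh draw from $\mu$ with probability $O(|S|\log N/N)$. For CentralScan this is $N^{\beta-1+o(1)}$.

The results have limits. They are asymptotic, no rate of convergence is claimed, and the tables are not measurements. Dependent attributes are not covered. The algorithms are analyzed only in the product model, and Theorem 6.2 excludes the setting $r=0$. For $\sigma^2<1/3$ we do not know whether another method improves on the detection exponent $\zeta$.

## 8 Conclusions

The scaling exponent of minimum solving sets has been determined in two models of high-dimensional data, and it is not monotone in the dimension. With many independent attributes, an optimal exponent is attained by combining the most peripheral objects with the most central ones. SolvingSet misses the central objects and so loses a polynomial factor. Scanning them first recovers the optimal size and, on Gaussian data, finds the exact top outliers with an almost linear number of distance computations.

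## References

[1] F. Angiulli, S. Basta, and C. Pizzuti, "Distance-based detection and prediction of outliers," *IEEE Trans. Knowledge and Data Engineering*, vol. 18, no. 2, pp. 145–160, 2006.

[2] E. Knorr and R. Ng, "Algorithms for mining distance-based outliers in large datasets," in *Proc. VLDB*, 1998, pp. 392–403.

[3] S. Ramaswamy, R. Rastogi, and K. Shim, "Efficient algorithms for mining outliers from large data sets," in *Proc. SIGMOD*, 2000, pp. 427–438.

[4] F. Angiulli and C. Pizzuti, "Outlier mining in large high-dimensional data sets," *IEEE Trans. Knowledge and Data Engineering*, vol. 17, no. 2, pp. 203–215, 2005.

[5] F. Angiulli, S. Basta, S. Lodi, and C. Sartori, "GPU strategies for distance-based outlier detection," *IEEE Trans. Parallel and Distributed Systems*, vol. 27, no. 11, pp. 3256–3268, 2016.

[6] S. D. Bay and M. Schwabacher, "Mining distance-based outliers in near linear time with randomization and a simple pruning rule," in *Proc. KDD*, 2003.

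[7] K. Bhaduri, B. L. Matthews, and C. R. Giannella, "Algorithms for speeding up distance-based outlier detection," in *Proc. KDD*, 2011.

[8] D. Amagata, M. Onizuka, and T. Hara, "Fast, exact, and parallel-friendly outlier detection algorithms with proximity graph in metric spaces," *VLDB Journal*, vol. 31, pp. 797–821, 2022.

[9] M. Sugiyama and K. M. Borgwardt, "Rapid distance-based outlier detection via sampling," in *Proc. NIPS*, 2013, pp. 467–475.

[10] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft, "When is 'nearest neighbor' meaningful?" in *Proc. ICDT*, 1999.

[11] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Machine Learning Research*, vol. 11, 2010.

[12] F. Angiulli, "On the behavior of intrinsically high-dimensional spaces: Distances, direct and reverse nearest neighbors, and hubness," *J. Machine Learning Research*, vol. 18, 2018.

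[13] J. Heiny and C. Kleemann, "Maximum interpoint distance of high-dimensional random vectors," arXiv:2302.06965, 2023.

[14] J. Heiny, T. Jiang, T. Pham, and Y. Qi, "Maximum of sparsely equicorrelated Gaussian fields and applications," arXiv:2603.05306, 2026.

[15] S. Liu, S. Mohanty, T. Schramm, and E. Yang, "Testing thresholds for high-dimensional sparse random geometric graphs," in *Proc. STOC*, 2022.

[16] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, vol. 41, pp. 167–172, 1982.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.

[19] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, pp. 423–439, 1965.

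[20] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning*, vol. 21, no. 3, pp. 269–304, 1995.
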